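# The Cost in Duplicates of Efficient Differentially Private Table Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private release of synthetic *tables* whose join answers a workload of linear queries given as input. Ghazi, Hu, Kumar and Manurangsi (PODS 2023) release a synthetic join result, as one flat table, in time polynomial in the domain and workload sizes. For duplicate-free inputs, exhaustive search turns this into duplicate-free tables with twice the error.

We show that, unless NP ⊆ P/poly, a polynomial-time algorithm has to repeat tuples, and for the two-table join we determine how often. Let the input be duplicate-free with join size OUT and maximum degree Δ, and let $k=\min\{\Delta,1/\epsilon\}$ be a small fixed power of OUT. Under this assumption, multiplicity $k^{1/2-\eta}$ does not suffice even for error $\mathrm{OUT}/k^{2+\eta}$. We give an algorithm with multiplicity $\tilde O(\sqrt k)$ and error $\tilde O(\sqrt{\mathrm{OUT}})\cdot\mathrm{poly}(\Delta,1/\epsilon)$. A lower bound of $(1/\epsilon)^{1/m-\eta}$ holds in the same sense for every connected acyclic join of $m$ tables in which no table has all the attributes.

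## 1 Introduction

Synthetic data is attractive because it can stand in for the original. For one table, private multiplicative weights [15] produces accurate synthetic data under differential privacy (DP) [9], in time polynomial in the domain and workload sizes. The classical hardness results need one of these two sizes to be superpolynomial [10, 22].

Ghazi, Hu, Kumar and Manurangsi [13] extended this guarantee to joins. Their output, however, is a single weighted table that imitates the join result. Software written for the original database expects the original schema, which is what systems for relational synthesis aim to produce [3, 6, 7]. It may also expect each table to be a set. This leads to our question: can the algorithm of [13] be improved to release such tables while remaining efficient?

### 1.1 Problem Definition

**Two-Table Join and Linear Queries.** We use the model of [13]. An instance $\mathbf I=(R_1,R_2)$ of the join $R_1(A,B)\bowtie R_2(B,C)$ assigns a non-negative integer frequency to each tuple. Let $\mathbb D=\mathrm{dom}(A)\times\mathrm{dom}(B)\times\mathrm{dom}(C)$. A workload is a product $\mathcal Q=\mathcal Q_1\times\mathcal Q_2$ of families of $[-1,1]$-valued functions, and
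$$q(\mathbf I)=\sum_{(a,b,c)\in\mathbb D}q_1(a,b)\,q_2(b,c)\,R_1(a,b)\,R_2(b,c).$$
The all-one query, written count, gives the join size. We call the values of $B$ *keys* and write $N=|\mathrm{dom}(B)|$.

**Multiplicity.** The *multiplicity* of an instance is its largest frequency. Our inputs are *duplicate-free*, i.e., of multiplicity at most 1. An input is thus given by the sets $S_b=\{a:R_1(a,b)=1\}$ and $T_b=\{c:R_2(b,c)=1\}$. Its *maximum degree* is the largest size of these sets, and equals the local sensitivity of count. Let $\mathbb I(\mathrm{OUT},\Delta)$ be the class of inputs with join size at most OUT and maximum degree at most $\Delta$.

**Definition 1.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbf I)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf I')\in E]+\delta$ for every event $E$ and all inputs $\mathbf I,\mathbf I'$ that differ by inserting or deleting one tuple.

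**Definition 1.2 (Table Release).** A *table-release algorithm* receives a public workload, listed explicitly, and a private input $\mathbf I$. It outputs an instance $\tilde{\mathbf I}$ over the same domains. It has *multiplicity* $M$ if $\tilde{\mathbf I}$ always has multiplicity at most $M$. It has *error* $\alpha$ on a class if, for each input in the class, $\max_{q\in\mathcal Q}|q(\tilde{\mathbf I})-q(\mathbf I)|\le\alpha$ with probability at least $1/2$.

**Notation.** *Efficient* means time polynomial in $|\mathbb D|,|\mathcal Q|,\Delta,1/\epsilon$ and $\log(1/\delta)$. We ignore the precision of real arithmetic. The notation $\tilde O$ hides factors polylogarithmic in $|\mathbb D|,|\mathcal Q|,\Delta,1/\epsilon$ and $1/\delta$. Let $\lambda=\frac1\epsilon\log\frac1\delta$ and $x_+=\max\{x,0\}$.

### 1.2 Prior Work

Our starting point is the following guarantee for a flat output.

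**Theorem 1.3 ([13, Theorem 3.3]).** There is an $(\epsilon,\delta)$-DP algorithm that, on any input in $\mathbb I(\mathrm{OUT},\Delta)$, outputs with probability $1-1/\mathrm{poly}(|\mathcal Q|)$ a flat table answering every query to within
$$\alpha_{\rm flat}=O\Big(\big(\sqrt{\mathrm{OUT}\,(\Delta+\lambda)}+(\Delta+\lambda)\sqrt\lambda\big)\sqrt{\lambda\log|\mathcal Q|}\;\log^{1/4}|\mathbb D|\Big).$$

That algorithm is efficient. Without a time limit it also gives tables: the duplicate-free instance that best fits the flat answers has error at most $2\alpha_{\rm flat}$, since the input is a candidate. If NP ⊆ P/poly, polynomial-size circuits can do this search.

Fitting tables to given constraints is known to be NP-hard in related settings [14]. Such hardness does not by itself limit table release, because the algorithm already holds a solution, namely its input. A lower bound must show that privacy makes this solution useless. Dwork et al. [10] and Ullman and Vadhan [22] do so for one table using cryptography, with a superpolynomial domain or workload. Here both will be polynomial.

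Our reduction builds on several known ideas. Removing one individual's data and rerunning the algorithm is the strategy of [10, 22]. Georgiev and Hopkins [11] combine group privacy with repetition, and Kamath, Kumar and Manurangsi [18] use group privacy to obtain non-uniform advice. We select advice by a covering argument in the style of Adleman [1] and Ko [19].

### 1.3 Our Results

We first show that tables can be released efficiently if some duplicates are allowed.

**Theorem 1.4.** For every public degree bound $\Delta$, $0<\epsilon\le1$ and $0<\delta\le1/2$, there is an efficient $(\epsilon,\delta)$-DP table-release algorithm for the two-table join with multiplicity
$$M\le\min\big\{\lceil\sqrt\Delta\,\rceil,\ \tilde O(\epsilon^{-1/2})\big\}$$
whose error on $\mathbb I(\mathrm{OUT},\Delta)$ is
$$O\big(\alpha_{\rm flat}+\Delta\sqrt{\mathrm{OUT}\log|\mathcal Q|}+\Delta^2\log|\mathcal Q|\log|\mathbb D|\big).\tag{1}$$

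For $\Delta\le\lambda$, this error is $\tilde O(\alpha_{\rm flat})$. Our main lower bound says that polynomially fewer duplicates destroy almost all accuracy.

**Theorem 1.5.** Assume NP ⊄ P/poly. Fix $\eta\in(0,1/2)$ and an integer $d\ge7$, and let $\mathrm{OUT}=k^d$. No table-release algorithm with running time (or circuit size) $k^{O(1)}$ has the following three properties for all large $k$ and all workloads with $|\mathcal Q|\le k^3$ and $|\mathbb D|\le k\cdot\mathrm{OUT}$:

- it is $(1/k,\,k^{-3})$-DP;
- it has multiplicity $k^{1/2-\eta}$;
- it has error $\mathrm{OUT}/k^{2+\eta}$ on $\mathbb I(\mathrm{OUT},k)$.

Increasing $\Delta$ or decreasing $\epsilon,\delta$ only makes the task harder. So let $\Delta$ and $1/\epsilon$ be sufficiently small fixed powers of OUT, let $\delta=1/\mathrm{OUT}$, and let $k=\min\{\Delta,1/\epsilon\}$. Unless NP ⊆ P/poly, the efficiently achievable error then jumps from above $\mathrm{OUT}^{0.99}$ to below $\mathrm{OUT}^{0.51}$ at multiplicity about $\sqrt k$.

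Every tuple that our algorithm releases has frequency exactly $M$. Dropping the copies therefore leaves a duplicate-free model of the join at scale $1/M^2=\tilde\Omega(1/k)$. Theorem 1.5 excludes polynomially larger models.

For constant $\epsilon$, Theorem 1.4 uses polylogarithmic multiplicity. Under a non-uniform version of W[1] ≠ FPT, no constant suffices.

**Theorem 1.6.** Assume there is no constant $c_0$ such that, for every fixed $k$, $k$-Clique on $s$ vertices has circuits of size $O_k(s^{c_0})$. Fix $\epsilon>0$, $M\ge1$, $\eta\in(0,1)$ and $c$. Then for some constant $\Delta$, no $(\epsilon,1/\mathrm{OUT})$-DP table-release algorithm with running time $\mathrm{OUT}^c$ and multiplicity $M$ has error $\mathrm{OUT}^{1-\eta}$ on $\mathbb I(\mathrm{OUT},\Delta)$ for all large OUT and all workloads with $|\mathcal Q|,|\mathbb D|\le\mathrm{OUT}^2$.

Section 3 proves the $\sqrt\Delta$ part of Theorem 1.4, both lower bounds, and an extension of Theorem 1.5 to more tables. Section 4 proves the $\epsilon^{-1/2}$ part.

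## 2 Preliminaries

**Rectangles.** For a matrix $W$ indexed by $\mathrm{dom}(A)\times\mathrm{dom}(C)$, the *weight* of a rectangle $U\times V$ is $W(U\times V)=\sum_{a\in U,c\in V}W(a,c)$. Its *area* is $|U||V|$. At key $b$, the join of the input is the rectangle $S_b\times T_b$.

**Group Privacy.** If $\mathcal A$ is $(\epsilon,\delta)$-DP and $\mathbf I,\mathbf I'$ differ in at most $r$ tuples, then
$$\Pr[\mathcal A(\mathbf I')\in E]\ge e^{-r\epsilon}\Pr[\mathcal A(\mathbf I)\in E]-r\delta.\tag{2}$$

**Relative Error.** We use the PREM algorithm of Ghazi et al.

**Theorem 2.1 ([12, Theorem 3.1]).** Let $\epsilon\le1$, $\zeta\in(0,1/2)$ and $\beta,\delta\in(0,1)$, and let $\mathcal F$ be a family of $\{0,1\}$-valued queries on a domain $\mathcal X$. There is an algorithm on datasets $D\in\mathcal X^n$, $(\epsilon,\delta)$-DP under replacement of one record, whose estimates satisfy, with probability $1-\beta$,
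$$|\hat f-f(D)|\le\zeta f(D)+\frac{\mathrm{polylog}(n,|\mathcal X|,|\mathcal F|,1/\zeta,1/\epsilon,1/\delta,1/\beta)}{\zeta\epsilon}\qquad\text{for all }f\in\mathcal F.$$

The algorithm makes $O(\zeta^{-2}\log n\log|\mathcal X|)$ updates, each after $O(|\mathcal F|^2)$ query evaluations. It therefore runs in polynomial time.

**Hardness of Clique.** Let $\omega(G)$ be the clique number of $G$.

**Theorem 2.2 ([16, 23]).** For every $\eta>0$, it is NP-hard to distinguish $s$-vertex graphs with $\omega\ge s^{1-\eta}$ from those with $\omega\le s^\eta$.

**Theorem 2.3 ([20]).** For every constant $g\ge1$, there is a reduction running in time $f(k_0)|G_0|^{O(1)}$ that maps $(G_0,k_0)$ to $(G,k)$ with $k\le f(k_0)$. If $\omega(G_0)\ge k_0$, then $\omega(G)\ge k$. Otherwise $\omega(G)<k/g$.

## 3 Key-by-Key Release

Our algorithm builds the tables one key at a time, reducing table release to the search for a heavy rectangle. The lower bounds then show that this search cannot be avoided. (The error analysis is proved in Appendix A.)

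### 3.1 Algorithm for Two-Table Join

**An Approach That Falls Short.** One could synthesize each $S_b$ and $T_b$ separately with a single-table algorithm. But a set of fewer than $1/\epsilon$ tuples is mostly hidden by the noise, and the resulting biases need not cancel across keys. We instead let each key compensate for the errors made so far.

**Definition 3.1 (Rectangle Oracle).** An *$M$-oracle* is an efficient algorithm that takes a public matrix $W$ with entries in $[-1,1]$ and a private set $S\subseteq\mathrm{dom}(A)$. It returns a rectangle $U\times V$ such that:

1. the output is $(\epsilon/2,\delta/2)$-DP in $S$;
2. $M^2|U||V|\le\Gamma:=72\Delta^2$;
3. if $|S|\le\Delta$, then $\mathbb E[M^2W(U\times V)]\ge W(S\times T)-1/N$ for every $T$ with $|T|\le\Delta$.

**Our Algorithm.** Enlarging $\mathcal Q$ by a constant factor, we assume that it contains count, is closed under negation, and is large enough for Theorem 1.3 to succeed with probability $0.99$. Answers are viewed as vectors in $\mathbb R^{\mathcal Q}$, and $\|\cdot\|$ is the maximum norm. Scaling up approximate solutions follows Carr and Vempala [8]. Running multiplicative weights over a random order follows Agrawal and Devanur [2].

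> **Algorithm 1:** KeyByKey$(\mathbf I)$
>
> 1. Run Theorem 1.3 with budget $(\epsilon/2,\delta/2)$. Let $\hat J$ be its answers, clipped to $[-N\Delta^2,N\Delta^2]$.
> 2. Set $\hat n=\|\hat J\|$, $\gamma=\min\{1/(4\Gamma),\sqrt{\ln|\mathcal Q|/(\Gamma\hat n)}\}$ and $z_0=0$.
> 3. Order the keys uniformly at random as $b_1,\dots,b_N$. For $t=1,\dots,N$:
>    - Let $p_t$ be the distribution on $\mathcal Q$ with $p_t(q)\propto e^{\gamma z_{t-1}(q)}$.
>    - Let $W_t(a,c)=\sum_q p_t(q)\,q_1(a,b_t)\,q_2(b_t,c)$.
>    - Call the $M$-oracle on $(W_t,S_{b_t})$ to get $U\times V$.
>    - Release $(a,b_t)$ for $a\in U$ and $(b_t,c)$ for $c\in V$, each with frequency $M$.
>    - Let $Y_t$ be the answer vector of these tuples, and set $z_t=z_{t-1}+\hat J/N-Y_t$.

**Lemma 3.2.** Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix $\hat J$ and the order, and take neighboring inputs that differ at key $b_t$. The steps before $t$ are identically distributed on the two inputs. Step $t$ is $(\epsilon/2,\delta/2)$-DP. Later steps use only earlier outputs and data common to both inputs. Now compose with line 1. ∎

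**Error Analysis.** In expectation, each released rectangle does about as well as the true one in the direction $p_t$. This keeps the deficit $z_t$ small.

**Lemma 3.3.** With any $M$-oracle, Algorithm 1 satisfies (1) on $\mathbb I(\mathrm{OUT},\Delta)$ with probability at least $0.9$.

**The Star Oracle.** Ignore $S$ and return the heaviest rectangle $\{a\}\times V$ with $|V|\le\Delta$, allowing $V=\emptyset$. It is found by sorting each row. Averaging over $a\in S$ shows that its weight is at least $W(S\times T)_+/\Delta$. For $M=\lceil\sqrt\Delta\rceil$ we have $\Delta\le M^2\le4\Delta$, so this is an $M$-oracle.

### 3.2 Lower Bounds for Two-Table Join

For a graph $G$ on $[s]$, let $W_G(a,a)=1$. For $a\ne c$, let $W_G(a,c)=0$ if $a,c$ are adjacent and $-1$ otherwise. This is the usual encoding of Clique as a weighted biclique problem (cf. [21]).

**Lemma 3.4.** If $S$ is a clique, then $W_G(S\times S)=|S|$. For all $u\in[0,M_1]^s$ and $v\in[0,M_2]^s$, we have $u^\top W_Gv\le M_1M_2\,\omega(G)$.

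*Proof.* The first claim is immediate. By bilinearity, the second reduces to $W_G(U\times V)\le\omega(G)$. If $U\cap V$ contains $r$ non-adjacent pairs, then $W_G(U\times V)\le|U\cap V|-r$. Deleting one vertex from each such pair leaves a clique of at least this size. ∎

We give every key its own graph and store a clique of that graph as the key's data. An accurate output must certify large cliques at many keys. Privacy forces it to keep doing so, with noticeable probability, at a key whose data has been erased. The remaining keys serve as advice.

**Lemma 3.5.** Let $\mathrm{dom}(A)=\mathrm{dom}(C)=[s]$, $M^2\le k$ and $\delta\le e^{-2k\epsilon}/(32ks)$. Let $\mathcal A$ be an $(\epsilon,\delta)$-DP table-release algorithm of multiplicity $M$, computed by a randomized circuit of size $t$. Suppose it has error $Nk/(4s)$ on $\mathbb I(Nk^2,k)$ whenever $|\mathcal Q_1|,|\mathcal Q_2|\le s$. Then a deterministic circuit of size $e^{2k\epsilon}\mathrm{poly}(t,s,N)$ accepts all $s$-vertex graphs with $\omega\ge k$ and rejects all those with $\omega<k/(2M^2)$.

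*Proof.* Let $\mathcal Y$ be the set of graphs on $[s]$ with $\omega\ge k$. Fix a $k$-clique $S(G)$ in each $G\in\mathcal Y$.

**Step (1): The instance.** Given graphs $G_1,\dots,G_N$, let $\mathcal Q_1$ and $\mathcal Q_2$ consist of the functions
$$q_{1,i}(a,b)=\mathbf 1[a=i],\qquad q_{2,i}(b,c)=W_{G_b}(i,c)\qquad(i\in[s]).$$
The *score* of key $b$ in an instance is $\sum_{a,c}R_1(a,b)W_{G_b}(a,c)R_2(b,c)$. The total score is the sum of the answers to the $s$ queries $(q_{1,i},q_{2,i})$.

Suppose every $G_b$ lies in $\mathcal Y$, and define $\mathbf I$ by $S_b=T_b=S(G_b)$. Then $\mathbf I\in\mathbb I(Nk^2,k)$, and its total score is $Nk$. With probability at least $1/2$, the total score of $\mathcal A(\mathbf I)$ is therefore at least $3Nk/4$.

Call a key *good* if its score in the output is at least $k/2$. By Lemma 3.4, no score exceeds $M^2s\le ks$. A total of $3Nk/4$ thus requires at least $N/(4s)$ good keys. So a uniformly random key is good with probability at least $1/(8s)$.

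**Step (2): Erasing a key.** Let $\mathbf I^{-b}$ be $\mathbf I$ without the $2k$ tuples of key $b$, and keep the workload unchanged. By (2), a uniformly random $b$ is good in $\mathcal A(\mathbf I^{-b})$ with probability at least
$$\frac{e^{-2k\epsilon}}{8s}-2k\delta\ \ge\ p:=\frac{e^{-2k\epsilon}}{16s}.$$

**Step (3): Tests.** A *test* is specified by a key $b$, graphs $G_i\in\mathcal Y$ for $i\ne b$ together with their cliques, and coins for $\mathcal A$. On an arbitrary graph $G$, it sets $G_b=G$, builds the workload, runs $\mathcal A(\mathbf I^{-b})$, and accepts if $b$ is good. It needs no clique of $G$, so it is a circuit of size $\mathrm{poly}(t,s,N)$. By Lemma 3.4, every test rejects every graph with $\omega<k/(2M^2)$.

Let $\mathcal Y'\subseteq\mathcal Y$ be non-empty. Draw $G_1,\dots,G_N$ independently and uniformly from $\mathcal Y'$, and draw $b$ and the coins at random. The resulting test is independent of $G_b$, and by Step (2) it accepts $G_b$ with probability at least $p$. Hence some fixed test accepts at least a $p$ fraction of $\mathcal Y'$.

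Apply this repeatedly to the graphs not yet accepted. As $|\mathcal Y|\le2^{s^2}$, none remains after $\lceil s^2/p\rceil$ tests. Their disjunction is the required circuit. ∎

*Proof of Theorem 1.5.* Suppose such an algorithm exists. Given a large $s$, let $k=\lceil s^{1-\eta/2}\rceil$ and $N=k^{d-2}$. Then $s\le k^{4/3}$, so $|\mathcal Q|\le s^2\le k^3$ and $|\mathbb D|=s^2N\le k\cdot\mathrm{OUT}$.

We check the hypotheses of Lemma 3.5 with $\epsilon=1/k$ and $M=k^{1/2-\eta}$. For large $s$, we have $k^{-3}\le e^{-2}/(32ks)$. Since $(1+\eta)(1-\eta/2)>1$, we also have $k^{1+\eta}\ge4s$, so the error $N/k^\eta$ is at most $Nk/(4s)$.

Finally, $k/(2M^2)=k^{2\eta}/2>s^{\eta/2}$. The lemma thus gives polynomial-size circuits separating $\omega\ge s^{1-\eta/2}$ from $\omega\le s^{\eta/2}$. By Theorem 2.2, NP ⊆ P/poly. ∎

*Proof of Theorem 1.6.* Suppose such an algorithm exists for every $\Delta$. Fix $k\ge2M^2$ and take $\Delta=k$, $N=s^{\lceil2/\eta\rceil}$ and $\mathrm{OUT}=Nk^2$. Then $|\mathcal Q|,|\mathbb D|\le\mathrm{OUT}^2$. For $s$ large in terms of $k$,
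$$\mathrm{OUT}^{1-\eta}\le\frac{Nk^2}{s^2}\le\frac{Nk}{4s},\qquad\frac1{\mathrm{OUT}}\le\frac1{s^2}\le\frac{e^{-2k\epsilon}}{32ks}.$$
Lemma 3.5 separates $\omega\ge k$ from $\omega<k/(2M^2)$ with circuits of size $O_k(s^{c'})$, where $c'$ does not depend on $k$. For $k<2M^2$ the separation is trivial. Composing with Theorem 2.3 for $g=2M^2$ contradicts the assumption. ∎

### 3.3 Multi-Table Join

For a natural join of $m$ tables, a query is a product of one $[-1,1]$-valued function per table [13]. The join is *connected* if the graph linking tables that share an attribute is connected.

**Theorem 3.6.** Fix a connected join of $m$ tables with two attributes $x,x'$ that occur together in no table. Assume NP ⊄ P/poly. Then Theorem 1.5 holds for this join with multiplicity $k^{1/m-\eta}$, domain size $\mathrm{OUT}^{O(1)}$, and duplicate-free inputs of join size OUT and local sensitivity at most $k^2$.

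*Proof.* Give $x$ and $x'$ the domain $[N]\times[s]$, and all other attributes the domain $[N]$. Every value then has a *label* in $[N]$. Let $t(b,a,c)$ be the tuple with $x=(b,a)$, $x'=(b,c)$, and $b$ elsewhere. The input consists of the projections of all $t(b,a,c)$ with $a,c\in S(G_b)$. It has at most $mk$ tuples of each label.

By connectivity, its join consists of exactly these $Nk^2$ tuples. Likewise, fixing one table's tuple, present or not, fixes all labels in a join result that uses it. At most $k^2$ choices of $(a,c)$ remain, which bounds the local sensitivity.

Let every query vanish on tuples with mixed labels. In query $i$, one table containing $x$ contributes $\mathbf 1[a=i]$, one containing $x'$ contributes $W_{G_b}(i,c)$, and the rest contribute 1. In any output, the join gives $t(b,a,c)$ frequency $u_b(a)v_b(c)$. Here $u_b$ is the product over the tables containing $x$, and $v_b$ is the product over the others. By Lemma 3.4, label $b$ has score at most $M^m\omega(G_b)$.

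The proofs of Lemma 3.5 and Theorem 1.5 now apply with $mk$ in place of $2k$, and $M^m\le k^{1-2\eta}$ in place of $M^2$. ∎

In an acyclic join, attributes that pairwise share a table all lie in one table [4]. So Theorem 3.6 covers every connected acyclic join in which no table has all the attributes, whether or not it is hierarchical.

That exception is necessary. If one table has all the attributes, we can fit a vector in $[0,1]^{\mathbb D}$ to the flat answers (including count) by linear programming and round it independently. We use the result as that table and its projections as the others. The output is duplicate-free, and Bernstein's inequality bounds its error by a constant times the flat error plus $\tilde O(\sqrt{\mathrm{OUT}})$.

## 4 Rectangles from Private Hints

The star oracle never reads $S$. By Lemma 3.4 and Theorem 2.2, such an oracle cannot be expected to do much better. But the reduction erases a whole key, which is affordable only for keys with about $1/\epsilon$ tuples. We now show that larger keys really can be exploited.

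### 4.1 Rectangles of Unrestricted Area

Let $w$ be a public integer matrix with entries in $[-\bar w,\bar w]$. Write $w_c(U)=\sum_{a\in U}w(a,c)$ and
$$g(U)=\max_V w(U\times V)=\sum_c w_c(U)_+.$$

**Theorem 4.1.** For $\epsilon\le1$, there is an $(\epsilon,\delta)$-DP algorithm that takes a private set $S$ and outputs a set $U$. If $|S|\le\Delta$, then $g(U)\ge g(S)/\rho$ with probability at least $1-\beta$, where
$$\rho=\epsilon^{-1}\,\mathrm{polylog}(|\mathbb D|,\Delta,\bar w,1/\epsilon,1/\delta,1/\beta).$$
Its running time is polynomial in $|\mathbb D|,\Delta,\bar w,1/\epsilon$ and $\log(1/(\delta\beta))$.

We privately learn a polytope $P$ of fractional sets that resemble $S$ on every column, and then sample sparsely from a point of $P$. Common weights are learned with a bias, but the sampling fluctuations exceed that bias. Rare weights cannot be learned, but a sparse sample usually contains at most one of them per column. Their contribution is thus bounded below by an affine function, which we can maximize over $P$.

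**Weight Classes.** For each column $c$, each sign, and each $1\le j\le\lfloor\log_2\bar w\rfloor+1$, form the *class*
$$X=\{a:2^{j-1}\le\pm w(a,c)<2^j\}.$$
Each column has $\ell=2(\lfloor\log_2\bar w\rfloor+1)$ classes. Put $\tau_X=2^j$, and for $y\in[0,1]^{\mathrm{dom}(A)}$ let
$$f_X(y)=\sum_{a\in X}y_a\,|w(a,c)|/\tau_X.$$
The coefficients lie in $[1/2,1)$. Moreover, $f_X$ is the average over $i\in[\tau_X]$ of the Boolean queries $\mathbf 1[a\in X,\ |w(a,c)|\ge i]$.

**The Polytope.** Keep the first $\Delta$ elements of $S$ in a fixed order, and pad with dummy records to size $\Delta$. Inserting or deleting an element replaces at most one record.

Run Theorem 2.1 on all the Boolean queries above, once for each power of two $\zeta\in[1/(4\Delta),1/4]$. Split the privacy budget and a failure probability of $\beta/2$ evenly among the runs. Averaging gives estimates $\hat f_{X,\zeta}$. For a suitable $\Lambda\ge1$, equal to $1/\epsilon$ times a polylogarithmic factor, the polytope
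$$P=\Big\{y\in[0,1]^{\mathrm{dom}(A)}:\ \sum_a y_a\le\Delta,\ \ |\hat f_{X,\zeta}-f_X(y)|\le\zeta f_X(y)+\Lambda/\zeta\ \text{ for all }X,\zeta\Big\}$$
contains $\mathbf 1_S$ with probability $1-\beta/2$ whenever $|S|\le\Delta$. The data is not read again, so the algorithm is DP. If $P$ is empty, we output $\emptyset$.

**Heavy and Light Classes.** Set $K=384^2\ell^2\Lambda$ and $h=K/(8\ell)$. Call $X$ *heavy* if $\min_{y\in P}f_X(y)\ge h$, and *light* otherwise. Let $H_c$ and $L_c$ be the unions of the heavy and the light classes of column $c$. Define
$$\mu_c=\max_{y\in P}\sum_{a\in H_c}y_a\,w(a,c),\qquad\phi_c(y)=(\mu_c)_++\sum_{a\in L_c}y_a\big(w(a,c)+\mu_c/K\big)_+.$$
The classification and the numbers $\mu_c$ are computed by linear programming, and $\phi_c$ is affine in $y$. Let $U_y$ be a random set that contains each $a$ independently with probability $y_a/K$.

> **Algorithm 2:** HintedRectangle$(w,S)$
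>
> 1. Compute $P$, and choose $y\in P$ maximizing $\sum_c\phi_c(y)$.
> 2. Set $\rho=2304\,\ell K$, and draw $\lceil\rho\,\bar w\,|\mathbb D|\ln(2/\beta)\rceil$ independent copies of $U_y$.
> 3. Return the copy with the largest value of $g$.

The next lemma is proved in Appendix B.

**Lemma 4.2.** For every $y\in P$ and every column $c$:

(a) $\sum_{a\in L_c}y_a\le K/2$;

(b) $\Pr[w_c(U_y\cap H_c)\ge\mu_c/K]\ge1/(576\ell)$.

*Proof of Theorem 4.1.* Condition on $\mathbf 1_S\in P$ and fix a column $c$. By Lemma 4.2(a), $U_y\cap L_c$ is empty with probability at least $1/2$. For each $a\in L_c$, it equals $\{a\}$ with probability at least $y_a/(2K)$. These events are disjoint, and they are independent of $U_y\cap H_c$. Together with Lemma 4.2(b), this gives
$$\mathbb E\,[w_c(U_y)_+]\ \ge\ \frac1{576\ell}\cdot\frac{\phi_c(y)}{2K}\ =\ \frac{2\phi_c(y)}{\rho}.\tag{3}$$

Next let $r=|S\cap L_c|$, which is at most $K/2$ by Lemma 4.2(a). Then
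$$w_c(S)\le\mu_c+\sum_{a\in S\cap L_c}w(a,c)=\Big(1-\frac rK\Big)\mu_c+\sum_{a\in S\cap L_c}\Big(w(a,c)+\frac{\mu_c}K\Big)\le\phi_c(\mathbf 1_S).$$
Since $\phi_c\ge0$, the choice of $y$ gives $\sum_c\phi_c(y)\ge\sum_c\phi_c(\mathbf 1_S)\ge g(S)$. Summing (3) yields $\mathbb E\,g(U_y)\ge2g(S)/\rho$.

If $g(S)=0$ there is nothing to prove. Otherwise $g(S)\ge1$. As $0\le g\le\bar w|\mathbb D|$, one copy reaches $g(S)/\rho$ with probability at least $1/(\rho\bar w|\mathbb D|)$. All copies fail with probability at most $\beta/2$. ∎

### 4.2 Rectangles of Bounded Area

An oracle must also return a small rectangle. We enforce this by charging a price for every cell.

*Proof of Theorem 1.4.* For each $\theta=2^{-i}$ with $1\le i\le\lceil\log_2(6N\Delta^2)\rceil$, let $w^\theta=\lfloor W/\theta\rfloor-1$. Entrywise,
$$\theta(w^\theta+1)\le W<\theta(w^\theta+2).\tag{4}$$
We will apply Theorem 4.1 to each $w^\theta$, with $\bar w=12N\Delta^2+1$, $\beta=1/(2N\Delta^2)$, and the budget $(\epsilon/2,\delta/2)$ split evenly. Let $\rho=\tilde O(1/\epsilon)$ be the resulting ratio. If $6\rho\ge\Delta$, we use the star oracle instead. Otherwise we set $M=\lceil\sqrt{6\rho}\rceil$ and build an $M$-oracle as follows.

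For each $\theta$, take the set $U$ from Theorem 4.1 and the set $V$ attaining $g(U)$, so that $w^\theta(U\times V)\ge0$. While the area exceeds $3\Delta^2/\rho$, split the longer side as evenly as possible and keep a part of non-negative $w^\theta$-weight. Each split retains at least a third of the area. Among the resulting rectangles and the empty one, return the one of largest $W$-weight.

Property 1 of Definition 3.1 holds by composition. Property 2 holds because $M^2\le24\rho$.

For property 3, let $v=W(S\times T)\le\Delta^2$. The output has non-negative weight, so we may assume $v\ge1/N$. Then some $\theta$ satisfies $3\Delta^2\le v/\theta<6\Delta^2$, and (4) gives $w^\theta(S\times T)\ge\Delta^2$. With probability $1-\beta$, the initial rectangle for this $\theta$ has $w^\theta$-weight at least $\Delta^2/\rho$. There are two cases:

- If it is never split, then by (4) its $W$-weight is at least $\theta\Delta^2/\rho$.
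- Otherwise the final rectangle has area above $\Delta^2/\rho$ and non-negative $w^\theta$-weight, and (4) gives the same bound.

Since $M^2\theta\Delta^2/\rho\ge6\theta\Delta^2>v$, the expectation in property 3 is at least $(1-\beta)v\ge v-1/N$. Lemmas 3.2 and 3.3 complete the proof. ∎

## 5 Conclusions and Discussion

For two tables, and assuming NP ⊄ P/poly, we have found how many duplicates it costs to turn the flat release of [13] into tables efficiently, when $\Delta$ and $1/\epsilon$ are small powers of the join size. Three questions remain.

**Error at High Degrees.** For $\Delta\gg\lambda$, the second term of (1) exceeds $\alpha_{\rm flat}$ by a factor of up to about $\sqrt{\Delta/\lambda}$. The bound is vacuous once $\Delta\ge\sqrt{\mathrm{OUT}}$. We do not know whether this loss is necessary.

**Constant Privacy Parameters.** For constant $\epsilon$, we place the required multiplicity only between superconstant and polylogarithmic. The reduction suggests $\sqrt\lambda$ as a candidate.

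**More Tables.** We have no algorithm matching Theorem 3.6 for $m\ge3$. That theorem also leaves out joins such as the triangle, in which every two attributes share a table.

## A Missing Proofs in Section 3

*Proof of Lemma 3.3.* Let $J_b$ be the true answer vector of key $b$, let $J=\sum_bJ_b$, and let $L=\ln|\mathcal Q|$. Clipping does not increase the error, because $\|J\|\le N\Delta^2$. Condition on a value of $\hat J$ with $\|\hat J-J\|\le\alpha_{\rm flat}$. The output has answers $\hat J-z_N$, so it suffices to bound $\|z_N\|$.

**Potential.** Put $d_t=\hat J/N-Y_t$. We have $\|Y_t\|=Y_t(\mathrm{count})\le\Gamma$ and $\hat n/N\le\Delta^2$. Hence $\|d_t\|\le2\Gamma$ and $\gamma\|d_t\|\le1/2$.

Let $\Phi_t=\gamma^{-1}\ln\sum_qe^{\gamma z_t(q)}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi_t-\Phi_{t-1}\le\langle p_t,d_t\rangle+\gamma\|d_t\|^2.$$
Also $\Phi_0=L/\gamma$, and $\|z_N\|\le\Phi_N$ because $\mathcal Q$ is closed under negation. For the second-order terms,
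$$\sum_t\|d_t\|^2\le2\Gamma\sum_t\big(\hat n/N+Y_t(\mathrm{count})\big)\le2\Gamma\,(2\hat n+\|z_N\|).$$
As $2\gamma\Gamma\le1/2$, we obtain
$$\tfrac12\|z_N\|\le L/\gamma+4\gamma\Gamma\hat n+\sum_t\langle p_t,d_t\rangle.\tag{5}$$

**First-Order Terms.** Let $\bar J_t$ be the mean of $J_b$ over the $r=N-t+1$ keys still unprocessed before step $t$. Given the earlier steps, $p_t$ is fixed and $b_t$ is uniform among these keys. We have $\langle p_t,Y_t\rangle=M^2W_t(U\times V)$ and $\langle p_t,J_{b_t}\rangle=W_t(S_{b_t}\times T_{b_t})$. Property 3 of the oracle therefore gives
$$\mathbb E\langle p_t,d_t\rangle\le\mathbb E\langle p_t,\hat J/N-\bar J_t\rangle+\frac1N\le\frac{\alpha_{\rm flat}+1}N+\mathbb E\|J/N-\bar J_t\|.$$

The unprocessed keys form a uniformly random set of size $r$. For each $q$, we have $|J_b(q)|\le\Delta^2$ and $\sum_bJ_b(q)^2\le\Delta^2\,\mathrm{OUT}$. Bernstein's inequality remains valid for sampling without replacement [17, Theorem 4]. With a union bound over $\mathcal Q$, it yields
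$$\mathbb E\|J/N-\bar J_t\|=O\Big(\Delta\sqrt{\frac{\mathrm{OUT}\cdot L}{Nr}}+\frac{\Delta^2L}{r}\Big).$$
Summing over $r$, the last term of (5) has expectation at most $O(\alpha_{\rm flat}+\Delta\sqrt{\mathrm{OUT}\cdot L}+\Delta^2L\log(2N))$.

**Remaining Terms.** By the choice of $\gamma$ and the bound $\hat n\le\mathrm{OUT}+\alpha_{\rm flat}$,
$$L/\gamma+4\gamma\Gamma\hat n=O\big(\Gamma L+\sqrt{\Gamma\hat nL}\big)=O\big(\alpha_{\rm flat}+\Delta\sqrt{\mathrm{OUT}\cdot L}+\Delta^2L\big).$$
Thus $\mathbb E\|z_N\|$ is bounded by (1), and Markov's inequality finishes the proof. ∎

## B Missing Proofs in Section 4

We first show that all points of $P$ nearly agree on each class.

**Lemma B.1.** For all $y,y'\in P$ and every class $X$,
$$|f_X(y)-f_X(y')|\le8\sqrt{\Lambda\max\{f_X(y),16\Lambda\}}.$$

*Proof.* Write $F=f_X(y)$, $F'=f_X(y')$ and $\bar F=\max\{F,16\Lambda\}$. For each $\zeta$ used in $P$,
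$$|F-F'|\le\zeta(F+F')+2\Lambda/\zeta\le2\zeta F+\zeta|F-F'|+2\Lambda/\zeta.$$
Since $\zeta\le1/4$, this gives $|F-F'|\le\frac83(\zeta F+\Lambda/\zeta)$.

Let $\zeta^*=\sqrt{\Lambda/\bar F}$. As $F\le\Delta$ and $\Lambda\ge1$, it lies in $[1/(4\Delta),1/4]$. So one of the values used satisfies $\zeta^*\le\zeta<2\zeta^*$. For that value, $\zeta F+\Lambda/\zeta\le3\sqrt{\Lambda\bar F}$. ∎

*Proof of Lemma 4.2.* (a) Note that $h\ge64\Lambda$. A light class $X$ has $f_X<h$ at some point of $P$. By Lemma B.1, $f_X\le h+8\sqrt{\Lambda h}\le2h$ throughout $P$, and so $\sum_{a\in X}y_a\le4h$. Summing over at most $\ell$ classes gives $4h\ell=K/2$.

(b) If column $c$ has no heavy class, then $w_c(U_y\cap H_c)=\mu_c=0$ and the event is certain. Otherwise we use the fourth moment method [5]. Let $Y=w_c(U_y\cap H_c)$, $Z=Y-\mathbb EY$ and $\sigma^2=\mathbb EZ^2$. Sums and maxima over $X$ below range over the heavy classes of column $c$.

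Every sampling probability is at most $1/2$, and $|w(a,c)|\ge\tau_X/2$ on $X$. Hence
$$\sigma^2\ge\frac1{4K}\sum_X\tau_X^2f_X(y).\tag{6}$$
In particular, $\tau_X^2\le4K\sigma^2/h=32\ell\sigma^2$ for every heavy $X$. The variable $Z$ is a sum of independent centered terms, each bounded by $\max_X\tau_X$ in absolute value. Therefore
$$\mathbb EZ^4\le3\sigma^4+\sigma^2\max_X\tau_X^2\le36\ell\sigma^4.$$
Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/\sqrt{\mathbb EZ^4}$, so $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\sigma/(12\sqrt\ell)$. The Paley–Zygmund inequality applied to $Z_+$ now gives
$$\Pr\Big[Z\ge\frac{\sigma}{24\sqrt\ell}\Big]\ge\frac{(\mathbb EZ_+)^2}{4\sigma^2}\ge\frac1{576\ell}.$$

It remains to compare this fluctuation with the bias. Let $y'\in P$ attain $\mu_c$. Heavy classes have $f_X(y)\ge16\Lambda$. So Lemma B.1, the Cauchy–Schwarz inequality and (6) give
$$\frac{\mu_c}K-\mathbb EY\le\frac1K\sum_X\tau_X|f_X(y')-f_X(y)|\le\frac{8\sqrt\Lambda}K\sum_X\tau_X\sqrt{f_X(y)}\le16\sigma\sqrt{\frac{\Lambda\ell}K}=\frac{\sigma}{24\sqrt\ell}.$$
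Thus $Y\ge\mu_c/K$ with probability at least $1/(576\ell)$. ∎
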